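# On Smallest Equivalent Instances for Incomplete Databases in Open and Closed Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data exchange system should materialize the smallest target instance that has the intended meaning. Under the open world assumption this is the core, which is computable in polynomial time for every fixed mapping of source-to-target dependencies. For semantics that mix open and closed worlds, Forssell, Kharlamov and Thorstensen showed that minimal equivalent instances need not be unique, and asked how small ones can be found. We determine how well this can be done in polynomial time for the three mixed semantics they study. The mapping is fixed, there are no target constraints, and size is the number of atoms.

For the semantics of Libkin and Sirangelo, a smallest equivalent instance is computable exactly. For Closed Powerset semantics, it can be approximated within a factor $b$ when the heads of the dependencies have at most $b$ atoms. Unless P = NP, this is optimal up to a constant factor in the worst case over mappings. Moreover, for every $0<\varepsilon<1/2$ there is a fixed mapping for which it is NP-hard to distinguish canonical solutions that can be shrunk to an $\varepsilon$ fraction of their size from those that cannot be shrunk below a $1-\varepsilon$ fraction. For OCWA\*, which subsumes both semantics, there is for every $\varepsilon>0$ a fixed mapping for which approximation within $n^{1-\varepsilon}$ is NP-hard, where $n$ is the size of the canonical solution.

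## 1 Introduction

**Data Exchange and Cores.** A schema mapping describes how source data populates a target schema [2]. Applying its dependencies produces the *canonical solution*, an incomplete instance in which nulls stand for unknown values. This instance may be highly redundant. Fagin, Kolaitis and Popa [3] showed that under the open world assumption (OWA) it has a unique smallest equivalent instance, its *core*, which is computable in polynomial time for a fixed mapping. Gottlob and Nash [7] extended this to weakly acyclic target constraints. Under the closed world assumption (CWA) [9], equivalent instances are isomorphic, so nothing can be saved.

**The Minimization Problem.** We consider three semantics between these extremes: the annotated semantics OCWA$^{\mathrm{LS}}$ of Libkin and Sirangelo [13], the Closed Powerset semantics PCWA [6], and the semantics OCWA\* of Forssell, Kharlamov and Thorstensen [5]. For each of them, and a fixed mapping, we ask:

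- **[Minimization:]** can a smallest instance equivalent to the canonical solution be found in polynomial time?
- **[Approximation:]** if not, how close to the smallest size can one get?

**What Is Known.** The structural theory is due to [5]. There, equivalence is characterized by homomorphic covers, and minimal equivalent instances are shown not to be unique in PCWA and OCWA\*. The core is replaced by a finite set of instances, the *multicore*. Every equivalent instance without a proper equivalent subinstance is an image of the union of the multicore. This confines the search to a finite space, but does not say whether a small image can be found efficiently. The NP-hardness of equivalence proved in [5] does not decide the matter either. It relies on arbitrarily large connected sets of nulls, which a fixed mapping never produces, and it holds equally for OWA.

**Our Approach to Upper Bounds.** In OCWA$^{\mathrm{LS}}$ an atom has two functions: it asserts that a tuple is present, and it permits further tuples. We isolate the assertions and the permissions that every equivalent instance must contain. A maximum matching then decides which of them can share an atom. In PCWA we combine the core with the maximal atoms introduced in [5].

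**Our Approach to Lower Bounds.** It was observed in [5] that members of a multicore can be glued along common parts. We show that the admissibility of many simultaneous gluings encodes a constraint satisfaction problem, even when each glued piece is a tree of bounded size. Hardness of Label Cover then separates almost complete gluing from almost none. In OCWA\* there is a second source of hardness. The redundancy of nearly all atoms of an instance can depend on one global choice of values for its closed nulls.

Our contributions are the following. Mappings are fixed finite sets of source-to-target dependencies throughout.

- For OCWA$^{\mathrm{LS}}$, an exact polynomial-time algorithm for every mapping (Theorem 2).
- For PCWA, a $b$-approximation for every mapping with at most $b$ atoms per head (Theorem 3), and an exact algorithm when no atom contains two distinct nulls (Theorem 4).
- For PCWA and every $0<\varepsilon<1/2$, a mapping into a single binary relation for which it is NP-hard to distinguish smallest size at most $\varepsilon n$ from smallest size at least $(1-\varepsilon)n$ (Theorem 5).
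- For PCWA and every $b\ge600$, a mapping with at most $b$ atoms per head for which approximation within $b/200$ is NP-hard (Theorem 6).
- For OCWA\* and every $\varepsilon>0$, a mapping for which approximation within $n^{1-\varepsilon}$ is NP-hard (Theorem 7). There is also a mapping for which equivalence of two canonical solutions is NP-complete (Corollary 1).

Section 2 gives preliminaries. Section 3 treats OCWA$^{\mathrm{LS}}$. Sections 4 and 5 give the upper and lower bounds for PCWA, and Section 6 treats OCWA\*. Section 7 discusses related work.

## 2 Preliminaries

### 2.1 Instances, Blocks and Cores

An *instance* $A$ is a non-empty finite set of relational atoms over constants and nulls. Its size $|A|$ is the number of atoms. It is *complete* if it has no nulls. A *homomorphism* $A\to B$ fixes all constants and maps atoms of $A$ to atoms of $B$. A *valuation* replaces nulls by constants. A *freeze* of $A$ replaces its nulls by distinct fresh constants, for which we keep the same names. We say that $A$ *covers* $B$ if every atom of $B$ lies in the image of some homomorphism $A\to B$.

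The *blocks* of $A$ are the connected components of the graph in which two atoms are adjacent when they share a null. An atom without nulls is a block by itself. Homomorphisms can be chosen independently on different blocks.

Let $Z$ be a set of nulls of $A$. The *core of $A$ over $Z$* is a subinstance $C$ with a retraction $\rho:A\to C$ fixing $Z$, such that every endomorphism of $C$ fixing $Z$ is an automorphism. For $Z=\emptyset$ it is the usual core. The following facts are standard, and the algorithm is that of [3].

**Lemma 1.**

1. *Let $C$ be the core of $A$ over $Z$. If $f:A\to B$ and $g:B\to A$ are homomorphisms and $gf$ fixes $Z$ pointwise, then there is $\varphi:B\to C$ such that $\varphi f$ is the identity on $C$.*
2. *Fix $b$, and let the blocks of $A$ have at most $b$ atoms. In polynomial time one can decide whether there is a homomorphism $A\to B$, and whether there is one that sends a given atom to a given atom. One can also compute the core of $A$ over any $Z$.*

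*Proof.* (1) The map $\rho gf$ restricts to an automorphism $\sigma$ of $C$. Put $\varphi=\sigma^{-1}\rho g$.

(2) For each block, try its at most $|B|^b$ possible images. To compute the core, treat $Z$ as constants and delete an atom $k$ as long as there is a homomorphism $A\to A\setminus\{k\}$. ∎

### 2.2 Semantics of Incomplete Databases

A semantics assigns to each instance $A$ a set $[\![A]\!]$ of complete instances. We write $A\equiv B$ if $[\![A]\!]=[\![B]\!]$, and put
$$\mathrm{opt}(A)=\min\{|B| : B\equiv A\}.$$
The instance $B$ need not be a subinstance of $A$, and its blocks are unrestricted.

**OCWA$^{\mathrm{LS}}$.** Every position of every atom is annotated as open or closed. A complete instance $I$ belongs to $[\![A]\!]$ if there is a homomorphism $h:A\to I$ with the following property: for each $R(\mathbf t)\in I$ there is $R(\mathbf t')\in A$ such that $\mathbf t$ and $h(\mathbf t')$ agree on the closed positions of $\mathbf t'$. Homomorphisms and cores ignore annotations.

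**OCWA\*.** Every null is annotated as open or closed. We write closed nulls in upper case. The set $[\![A]\!]$ consists of all unions $\nu_1(A)\cup\dots\cup\nu_m(A)$, with $m\ge1$, of images under valuations that agree on the closed nulls.

**PCWA.** This is OCWA\* restricted to *open* instances, those without closed nulls.

**Proposition 1** ([6, Theorem 10.1]). *For open instances, $[\![B]\!]\subseteq[\![A]\!]$ if and only if $A$ covers $B$.*

Write $B^\circ$ for $B$ with all nulls made open. Suppose $A$ is open and $B\equiv A$ in OCWA\*. Then $[\![B]\!]$ is closed under unions, so $B^\circ\equiv B$, as noted in [5]. Thus $\mathrm{opt}(A)$ is the same in PCWA and in OCWA\*, and in Sections 4 and 5 all instances are open.

### 2.3 Schema Mappings

A *mapping* is a finite set of dependencies $\phi(\mathbf x)\to\exists\mathbf z\,\psi(\mathbf x,\mathbf z)$. The *body* $\phi$ is a conjunction of source atoms, and the *head* $\psi$ is a conjunction of target atoms, annotated as the semantics requires. A dependency is *LAV* if its body is a single atom.

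The *canonical solution* for a complete source instance contains one copy of the head, with fresh nulls, for each match of the body. We disregard empty solutions. If heads have at most $b$ atoms, then so do the blocks of every canonical solution. A *$c$-approximation* computes an instance $B\equiv A$ with $|B|\le c\cdot\mathrm{opt}(A)$.

### 2.4 Label Cover

A *projection game* consists of a simple bipartite graph, a finite label set $\Sigma$, and a map $\pi_{uw}:\Sigma\to\Sigma$ for each edge from a left vertex $u$ to a right vertex $w$. A labelling $\lambda$ of the vertices satisfies this edge if $\pi_{uw}(\lambda(u))=\lambda(w)$. The *value* of the game is the largest fraction of edges satisfied by one labelling.

We use the PCP theorem and parallel repetition [1, 16], in the regular form obtained from Feige's 3SAT-5 [4].

**Theorem 1.** *For every $\delta>0$ there are a label set $\Sigma$ and integers $d_1,d_2\ge1/\delta$ with the following property. For projection games over $\Sigma$ with all left degrees $d_1$ and all right degrees $d_2$, it is NP-hard to distinguish value $1$ from value at most $\delta$.*

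## 3 Minimality in OCWA$^{\mathrm{LS}}$

The semantics in this section is OCWA$^{\mathrm{LS}}$.

**Definition 1.** The *pattern* of an annotated atom is obtained by writing $*$ in its open positions. A pattern $q$ *subsumes* a pattern or atom $p$ if they have the same relation symbol and agree wherever $q$ is not $*$. A pattern of $A$ is *maximal* if no other pattern of $A$ subsumes it. A homomorphism $g:B\to A$ is *dominating* if every pattern of $A$ is subsumed by $g(q)$ for some pattern $q$ of $B$.

Subsumption is transitive and is preserved by substitution. Hence dominating homomorphisms compose. The next lemma is the counterpart, for this semantics, of the cover characterization in [5].

**Lemma 2.** *$[\![A]\!]\subseteq[\![B]\!]$ if and only if there is a dominating homomorphism $B\to A$.*

*Proof.* If $g$ is dominating and $h$ witnesses $I\in[\![A]\!]$, then $hg$ witnesses $I\in[\![B]\!]$.

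For the converse, let $L$ exceed the number of nulls of $B$. Form $I$ by adding to a freeze of $A$, for each pattern $p$, $L$ copies of $p$ in which the stars are replaced by pairwise distinct new constants. Then $I\in[\![A]\!]$, so some $g_0:B\to I$ witnesses $I\in[\![B]\!]$.

For each $p$, some copy of $p$ has no new constant in the range of $g_0$. That copy is subsumed by $g_0(q)$ for a pattern $q$ of $B$. So $q$ has a star wherever $p$ does, and $g_0(q)$ subsumes $p$. Now compose $g_0$ with the map $I\to A$ that undoes the freeze and sends each copy of $p$ to an atom with pattern $p$. The result is dominating. ∎

Let $\mathcal P$ be the set of maximal patterns of $A$, let $Z$ be the set of nulls occurring in them, and let $C$ be the core of $A$ over $Z$.

**Lemma 3.** *If $A\equiv B$, there are $f:A\to B$ and $g:B\to A$ such that $gf$ fixes $Z$ pointwise and $f(p)$ is a pattern of $B$ for every $p\in\mathcal P$.*

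*Proof.* Take dominating homomorphisms $f$ and $g$, and put $e=gf$. Let $\mathcal P_j$ be the set of maximal patterns with $j$ stars. We show by downward induction on $j$ that $e$ permutes $\mathcal P_j$.

A pattern $p\in\mathcal P_j$ is subsumed by $e(p')$ for some $p'\in\mathcal P_i$ with $i\ge j$. If $i>j$, then $e(p')$ is a pattern of $A$ by induction, which contradicts the maximality of $p$. So $i=j$ and $e(p')=p$. Thus $\mathcal P_j\subseteq e(\mathcal P_j)$, and the claim follows by finiteness.

Consequently $Z\subseteq e(Z)$, so $e$ permutes $Z$. Replacing $g$ by $e^mg$ for a suitable $m$, we may assume that $gf$ fixes $Z$ pointwise.

Now let $p\in\mathcal P$. It is subsumed by $g(q)$ for a pattern $q$ of $B$, and $q$ is subsumed by $f(p')$ for some $p'\in\mathcal P$. Then $p'=gf(p')$ subsumes $p$, so $p'=p$. It follows that $q$ has its stars in exactly the same positions as $p$, and hence $q=f(p)$. ∎

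**Theorem 2.** *Let $\mu$ be the size of a maximum matching in the bipartite graph that joins $p\in\mathcal P$ to $c\in C$ when $p$ subsumes $c$. Then*
$$\mathrm{opt}(A)=|C|+|\mathcal P|-\mu .$$
*For every fixed mapping, a smallest instance equivalent to the canonical solution in OCWA$^{\mathrm{LS}}$ is computable in polynomial time.*

*Proof.* Let $B\equiv A$. Take $f,g$ from Lemma 3 and $\varphi$ from Lemma 1. For each $c\in C$, choose an annotated atom $k_c$ of $B$ whose underlying atom is $f(c)$. For each $p\in\mathcal P$, choose an atom $k_p$ of $B$ with pattern $f(p)$.

All nulls of $Z$ occur in $C$, so $\varphi f$ fixes every $c$ and every $p$. Hence the $k_c$ are distinct, and so are the $k_p$. If $k_c=k_p$, then $f(p)$ subsumes $f(c)$, and applying $\varphi$ shows that $p$ subsumes $c$. These coincidences form a matching, so $|B|\ge|C|+|\mathcal P|-\mu$.

Conversely, fix a maximum matching and build $B$ from the following atoms:

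- each matched $c\in C$, annotated so that its pattern is its partner;
- each unmatched $c\in C$, annotated as in $A$;
- each unmatched $p\in\mathcal P$, with its stars replaced by fresh nulls and exactly those positions open.

Every pattern of $B$ is a pattern of $A$, and all of $\mathcal P$ occurs among them. So the retraction $A\to C\subseteq B$ is dominating. So is the map $B\to A$ that fixes $C$ and sends each remaining atom to an atom with the same pattern. By Lemma 2, $B\equiv A$. The construction takes polynomial time by Lemma 1. ∎

**Example 1.** For $A=\{R(a^c,b^c),\,R(a^c,x^o)\}$ we have $\mathcal P=\{R(a,*)\}$ and $C=\{R(a,b)\}$. The smallest equivalent instance is $\{R(a^c,b^o)\}$. It cannot be reached by deleting atoms.

## 4 Minimality in PCWA: Upper Bounds

Let $A\equiv B$ be open instances. Applying Proposition 1 in both directions gives the following fact, which we use repeatedly:
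$$\text{every } k\in A \text{ equals } gf(k') \text{ for some } k'\in A,\ f:A\to B,\ g:B\to A. \tag{1}$$

Write $k\succeq k'$ if some endomorphism of $A$ sends $k$ to $k'$. Following [5], we call atoms *maximal* or *equivalent* with respect to this preorder. If $k$ is maximal, the atom $k'$ in (1) is equivalent to $k$. Precomposing $f$ with an endomorphism, we may then take $k'=k$.

**Theorem 3.** *For every fixed $b$ there is a polynomial-time $b$-approximation in PCWA for instances whose blocks have at most $b$ atoms.*

*Proof.* Compute the core $C$ and the preorder $\succeq$ by Lemma 1. Choose representatives $k_1,\dots,k_m$ of those classes of maximal atoms that do not meet $C$. Let $S$ be the union of $C$ and the blocks of the $k_i$. Then $|S|\le|C|+bm$.

Since $S$ meets every maximal class, $S$ covers $A$. Conversely, the retraction onto $C$ hits all atoms of $C$. Changing it to the identity on a chosen block gives a homomorphism $A\to S$ that hits all atoms of that block. Hence $S\equiv A$.

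Now let $B\equiv A$, and take any $f_0:A\to B$. By Lemma 1, $|f_0(C)|=|C|$. For each $i\ge1$, choose $f_i,g_i$ with $g_if_i(k_i)=k_i$. If $f_i(k_i)=f_j(k)$ for some $j\ge0$ and $k\in A$, then $g_if_j(k)=k_i$, so $k$ is equivalent to $k_i$. The atoms $f_i(k_i)$ are therefore distinct and lie outside $f_0(C)$. This gives $|B|\ge|C|+m$. ∎

If no atom joins two nulls, there is even a least equivalent instance.

**Theorem 4.** *Let $A$ be an open instance in which no atom contains two distinct nulls. There is $S\equiv A$ which is, up to renaming of nulls, a subinstance of every instance PCWA-equivalent to $A$. It is computable in polynomial time.*

*Proof.* Delete blocks one at a time as long as equivalence is preserved, and call the result $S$. Each block has at most one null, so the required covers can be tested in polynomial time.

Let $B\equiv S$, and let $x$ be a null of $S$ with block $\beta_x$. We claim that $g_xf_x(x)=x$ for some $f_x:S\to B$ and $g_x:B\to S$. Suppose not. Then every composite $gf$ maps $\beta_x$ into $S\setminus\beta_x$, so $S$ covers $S\setminus\beta_x$. Moreover, for $k\in\beta_x$ the atom $k'$ in (1) lies outside $\beta_x$, so $S\setminus\beta_x$ covers $S$. Thus $\beta_x$ could have been deleted.

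By the claim, each $f_x(x)$ is a null. Suppose $f_x(x)=f_y(y)$ with $x\neq y$. Then $g_xf_y(y)=x$ and $g_yf_x(x)=y$. So $\beta_x$ and $\beta_y$ are copies of each other, and one could have been deleted. Hence $x\mapsto f_x(x)$ embeds $S$ into $B$. ∎

## 5 Minimality in PCWA: Lower Bounds

We now show that the picture changes as soon as an atom may contain two nulls. We first encode a combinatorial problem into canonical solutions, and then prove two gap results for it.

### 5.1 Sharing Systems

**Definition 2.** A *sharing system* $\Gamma$ of degree $r$ consists of:

- non-empty finite sets $U$ of *members*, $V$ of *groups* and $\Sigma$ of *labels*;
- for each member $u$, a set $N(u)$ of $r$ groups;
- for each *incidence* $(u,v)$, meaning $v\in N(u)$, a map $\pi_{uv}:\Sigma\to\Sigma$.

It is *satisfiable* if some $\lambda:U\cup V\to\Sigma$ has $\pi_{uv}(\lambda(u))=\lambda(v)$ for all incidences.

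A *waiver* for $u$ is either the empty set or a set $N(u)\cap N(u')$ with $u'\ne u$. A *relaxed labelling* gives each member $u$ a label $\lambda(u)$ and a waiver $\omega(u)$. Its cost is the number of distinct pairs
$$\big(v,\ \pi_{uv}(\lambda(u))\big)\qquad\text{with } u\in U,\ v\in N(u)\setminus\omega(u).$$
The least cost of a relaxed labelling is $\mathrm{cost}(\Gamma)$.

In the encoding, each member becomes a block with one heavy null for each of its groups. Space is saved by identifying heavy nulls that belong to the same group. The glued instance must still map into the null-free part of the original, and such a map amounts to a relaxed labelling. Waivers allow one block to be held in place while its neighbours are mapped to constants, as a cover requires.

**Proposition 2.** *Fix $r\ge1$ and $H\ge3$. There is a mapping of two LAV dependencies into one binary relation, with at most $1+2r+rH$ atoms per head, that has the following property. From a sharing system $\Gamma$ of degree $r$ one can compute in polynomial time a number $K$ and a source instance whose canonical solution $A$ satisfies:*

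1. *$K|U|rH\le|A|\le K\big(1+(1+2r+rH)|U|\big)$;*
2. *if $\Gamma$ is satisfiable, then $\mathrm{opt}(A)\le K\big(1+(1+2r)|U|+H|V|\big)$;*
3. *$\mathrm{opt}(A)\ge KH\cdot\mathrm{cost}(\Gamma)$.*

*Proof.* We write $s\to t$ for the atom $E(s,t)$ and use graph terminology.

*Construction.* Let $\Theta$ be a set of $2m+H$ constants, called *tags*, with $m$ chosen below. Since $H\ge3$, there is a family $\mathcal T$ of $K=m^2$ distinct subsets of $\Theta$ of size $H-1$. The other constants are:

- the members $u\in U$;
- $p_{u,a,\omega}$, for $u\in U$, $a\in\Sigma$ and a waiver $\omega$ for $u$;
- $q_{v,a}$, $q_{v,*}$ and $o_{v,a}$, for $v\in V$ and $a\in\Sigma$.

The null-free part $G$ of $A$ consists of all edges
$$
\begin{array}{lll}
p_{u,a,\omega}\to u, & p_{u,a,\omega}\to q_{v,\pi_{uv}(a)}\ \ (v\in N(u)\setminus\omega), & p_{u,a,\omega}\to q_{v,*}\ \ (v\in\omega),\\[2pt]
q_{v,a}\to o_{v,a}, & q_{v,*}\to o_{v,a}, & o_{v,a}\to\theta\ \ (\theta\in\Theta).
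\end{array}
$$
We have $|G|\le c_0+c_1m$, with $c_0$ and $c_1$ polynomial in the size of $\Gamma$. Take $m=c_0+c_1$, so that $|G|\le K$.

For each $u\in U$ and $T\in\mathcal T$, the instance $A$ has a block $\beta_u^T$ with nulls $z_u^T$, $y_{uv}^T$ and $x_{uv}^T$, for $v\in N(u)$. Its edges are
$$z_u^T\to u,\qquad z_u^T\to y_{uv}^T\to x_{uv}^T,\qquad q_{v,*}\to x_{uv}^T,\qquad x_{uv}^T\to\theta\quad(\theta\in T).$$
This block has $1+2r+rH$ atoms, which gives item 1.

One dependency copies $G$ from the source. The other produces the blocks:
$$S(u,q_1,\dots,q_r,\theta_1,\dots,\theta_{H-1})\ \to\ \exists z\,\mathbf y\,\mathbf x\ \ E(z,u)\wedge\bigwedge_{i=1}^r\Big(E(z,y_i)\wedge E(y_i,x_i)\wedge E(q_i,x_i)\wedge\bigwedge_{j=1}^{H-1}E(x_i,\theta_j)\Big).$$

*Item 2.* Let $\lambda$ satisfy $\Gamma$. Obtain $B$ from $A$ by identifying, for each $v$ and $T$, all nulls $x_{uv}^T$ into one null $x_v^T$. Then $|B|$ is at most the stated bound, and $A$ covers $B$.

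To show that $B$ covers $A$, fix a block $\beta_{u_0}^{T_0}$. Start from the homomorphism $B\to G$ given by
$$z_u^T\mapsto p_{u,\lambda(u),\emptyset},\qquad y_{uv}^T\mapsto q_{v,\lambda(v)},\qquad x_v^T\mapsto o_{v,\lambda(v)}.$$
Change it as follows on the nulls with superscript $T_0$:

- send $z_{u_0}^{T_0}$ and each $y_{u_0v}^{T_0}$ to themselves;
- for $v\in N(u_0)$, send $x_v^{T_0}$ to $x_{u_0v}^{T_0}$;
- for $u\ne u_0$, put $\omega=N(u)\cap N(u_0)$, send $z_u^{T_0}$ to $p_{u,\lambda(u),\omega}$, and send $y_{uv}^{T_0}$ to $q_{v,*}$ for $v\in\omega$.

For $u\ne u_0$, the path from $z_u^{T_0}$ to $x_v^{T_0}$ goes to $p_{u,\lambda(u),\omega}\to q_{v,*}\to x_{u_0v}^{T_0}$ if $v\in\omega$. Otherwise it goes to $p_{u,\lambda(u),\omega}\to q_{v,\lambda(v)}\to o_{v,\lambda(v)}$. Both are paths of $A$, and all edges between a null and a constant are preserved. So we have a homomorphism $B\to A$ whose image contains $G$ and $\beta_{u_0}^{T_0}$. Hence $B\equiv A$.

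*Item 3.* Let $B\equiv A$ be arbitrary. Fix $u$ and $T$, and apply (1) to the edge $z_u^T\to u$. This gives $f_u^T:A\to B$ and $g_u^T:B\to A$ whose composite $e$ sends some null to $z_u^T$. We show that $e$ is the identity on $\beta_u^T$.

Since $z_u^T$ has no incoming edge, the null sent to it is some $z_{u'}^{T'}$. The edge from this null to $u'$ forces $u'=u$. The constant $u$ has no outgoing edge, so each $x_{uv}^{T'}$ is sent to some $x_{uv'}^T$. The edge from $q_{v,*}$ forces $v'=v$. The edges to the tags force $T'\subseteq T$, and so $T'=T$. This proves the claim.

Put $\xi_{uv}^T=f_u^T(x_{uv}^T)$. This is a null, because $g_u^T$ sends it to $x_{uv}^T$. In $B$ it has an edge from $q_{v,*}$ and edges to all tags in $T$. These are $H$ atoms in which it is the only null.

If $\xi_{uv}^T=\xi_{u'v'}^{T'}$, then applying $g_u^T$ gives $T'\subseteq T$, so $T'=T$. It therefore suffices to show that, for each fixed $T$, the nulls $\xi_{uv}^T$ take at least $\mathrm{cost}(\Gamma)$ distinct values.

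Each block of $A$ maps into $G$, using any label and the empty waiver. So there is a homomorphism $\gamma:B\to G$. The element $\gamma f_u^T(z_u^T)$ has an edge to $u$, so it has the form $p_{u,\lambda(u),\omega(u)}$. As $u$ varies, this defines a relaxed labelling.

The element $\gamma(\xi_{uv}^T)$ has an edge from $q_{v,*}$, so it is some $o_{v,a}$. It is also reached from $p_{u,\lambda(u),\omega(u)}$ by a path of length two. For $v\notin\omega(u)$ this forces
$$\gamma(\xi_{uv}^T)=o_{v,\,\pi_{uv}(\lambda(u))}.$$
These constants take at least $\mathrm{cost}(\Gamma)$ distinct values, and so do the $\xi_{uv}^T$. ∎

### 5.2 Hardness of Saving Any Constant Fraction

Take a projection game as in Theorem 1, and an integer $\Delta$ with $2\le\Delta\le d_2$. We define a sharing system $\Gamma_\Delta$, using the grouping of neighbours familiar from the hardness of Set Cover [4, 14].

The members are the left vertices. The groups are the pairs $v=(w,S)$, where $w$ is a right vertex and $S$ is a set of $\Delta$ of its neighbours. The members of $(w,S)$ are the elements of $S$, and $\pi_{uv}=\pi_{uw}$. The degree is the constant
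$$r=d_1\binom{d_2-1}{\Delta-1},$$
and $|V|=r|U|/\Delta$. If the game has value $1$, then $\Gamma_\Delta$ is satisfiable.

Given lists $\Lambda(u)\subseteq\Sigma$, say that an incidence $(u,v)$ *clashes* if $\pi_{uv}(\Lambda(u))$ meets $\pi_{u'v}(\Lambda(u'))$ for some other member $u'$ of $v$.

**Lemma 4.** *If the game has value at most $\delta$ and all lists have size at most $\ell$, then at most a fraction $\Delta\ell^2\delta$ of the incidences clash.*

*Proof.* Choose a right vertex $w$ and two distinct neighbours $u,u'$ uniformly at random. First consider a single labelling of the left vertices. For fixed $w$, let $n_a$ be the number of neighbours whose label projects to $a$. The labels of $u$ and $u'$ have the same projection with probability
$$\sum_a\frac{n_a(n_a-1)}{d_2(d_2-1)}\le\frac{\max_a n_a}{d_2}.$$
The average of the right side over $w$ is the fraction of edges satisfied when each $w$ takes a most frequent projection. It is thus at most $\delta$.

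Now draw each label independently and uniformly from its list, or arbitrarily if the list is empty. It follows that the projected lists of $u$ and $u'$ meet with probability at most $\ell^2\delta$. A union bound over the other $\Delta-1$ members of a random group proves the lemma. ∎

**Theorem 5.** *For every $0<\varepsilon<1/2$ there is a fixed mapping, consisting of two LAV dependencies into one binary relation, for which the following is NP-hard in PCWA. Given a source instance with canonical solution $A$, distinguish*
$$\mathrm{opt}(A)\le\varepsilon|A|\qquad\text{from}\qquad\mathrm{opt}(A)\ge(1-\varepsilon)|A|.$$

*Proof.* Take $\Delta=H=\lceil6/\varepsilon\rceil$ and $\delta=\Delta^{-2}$, and apply Proposition 2 to $\Gamma_\Delta$. The mapping depends only on $\varepsilon$. Put $Q=Kr|U|$. Since $1+(1+2r)|U|\le4r|U|$, we have
$$\Delta Q\le|A|\le(\Delta+4)Q.$$

If the game has value $1$, then $\mathrm{opt}(A)\le4Q+KH|V|=5Q\le\varepsilon|A|$.

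Suppose it has value at most $\delta$, and consider any relaxed labelling. A waiver has size at most
$$d_1\binom{d_2-2}{\Delta-2}=r\,\frac{\Delta-1}{d_2-1}\le r\Delta\delta=\frac r\Delta .$$
By Lemma 4 with singleton lists, at most a fraction $1/\Delta$ of the incidences clash. Incidences that are neither waived nor clashing contribute distinct pairs to the cost. Hence $\mathrm{cost}(\Gamma_\Delta)\ge(1-2/\Delta)\,r|U|$, and
$$\mathrm{opt}(A)\ge(\Delta-2)Q\ge\frac{\Delta-2}{\Delta+4}\,|A|\ge(1-\varepsilon)|A|. \qquad ∎$$

### 5.3 The Linear Ratio Is Optimal

In Theorem 5 the blocks are much larger than the gap, because the degree $r$ grows with $\Delta$. To match Theorem 3 we reduce the degree to $9$, independently of $\Delta$. Each member is replaced by a cloud of members held together by an expander, in the spirit of [15]. The expander comes from the usual counting argument; see [10].

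**Lemma 5.** *Let $\ell=2^{11}\Delta^2$, and let $M$ be a multiple of $\Delta$. One can assign each of $M$ members to $7$ out of $7M/\Delta$ groups so that every set $S$ of at most $M/\ell$ members meets at least $5|S|$ groups.*

*Proof.* Split the groups into seven pools of size $M/\Delta$. Let each member choose one group from each pool, independently and uniformly.

Expose one at a time the $7s$ choices of a set of $s\le M/\ell$ members. Each choice repeats an earlier one with conditional probability at most $s\Delta/M$. Meeting fewer than $5s$ groups requires more than $2s$ repeats. So the probability that some set of size $s$ fails is at most
$$\binom Ms2^{7s}\Big(\frac{s\Delta}M\Big)^{2s}\le\Big(\frac{2^7\mathrm e\,\Delta^2s}{M}\Big)^s\le\Big(\frac{\mathrm e}{16}\Big)^s.$$
The sum over $s\ge1$ is less than $1$. ∎

**Proposition 3.** *For every fixed $\Delta\ge2$, and sharing systems $\Gamma'$ of degree $9$ with $|V'|=9|U'|/\Delta$, it is NP-hard to distinguish satisfiable systems from those with $\mathrm{cost}(\Gamma')\ge0.99\,|U'|$.*

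*Proof.* Put $\ell=2^{11}\Delta^2$ and $\delta=1/(100\Delta\ell^2)$, and start from $\Gamma_\Delta$, of degree $r$. The members of $\Gamma'$ are the triples $(u,v,s)$, where $(u,v)$ is an incidence of $\Gamma_\Delta$ and $s\in\mathbb Z_\Delta$. Those with first entry $u$ form the *cloud* of $u$. Its size $M=r\Delta$ is a constant, and $M\ge d_1\ge2\ell$. There are two kinds of groups.

- *Inner groups.* Each cloud receives its own copy of the groups from Lemma 5, with identity projections. This structure has constant size and is fixed in advance.
- *Outer groups.* List the members of a group $v$ of $\Gamma_\Delta$ as $u_0,\dots,u_{\Delta-1}$. For $j\in\{0,1\}$ and $t\in\mathbb Z_\Delta$, create a group with members $(u_i,v,t+ji)$, for $0\le i<\Delta$, and projections $\pi_{u_iv}$.

Every member has seven inner and two outer groups, and $|V'|=9|U'|/\Delta$. If the game has value $1$, then giving the whole cloud of $u$ the label of $u$ satisfies $\Gamma'$.

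Two members of one cloud share no outer group. By Lemma 5 they meet at least ten inner groups, so they share at most four. Two members of different clouds share no inner group and at most one outer group. Thus every waiver contains at most four inner groups and at most one outer group.

Suppose the game has value at most $\delta$, and fix a relaxed labelling of $\Gamma'$. Let $\Lambda(u)$ be the set of labels carried by more than $M/\ell$ members of the cloud of $u$. Then $|\Lambda(u)|\le\ell$. We count pairs in the cost in two ways.

Let $S$ be the set of members of the cloud of $u$ that carry a label $a\notin\Lambda(u)$. It meets at least $5|S|$ inner groups, and at most $4|S|$ of its inner incidences are waived. So it contributes at least $|S|$ pairs consisting of an inner group and the label $a$. These pairs are distinct for different clouds or labels.

Now let $(u,v,s)$ carry a label in $\Lambda(u)$, where $(u,v)$ does not clash. This member has an outer group that it has not waived, so it contributes a pair for that group. Two such members cannot contribute the same pair, since that would be a clash.

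The cost is therefore at least the number of members $(u,v,s)$ for which $(u,v)$ does not clash. By Lemma 4 this number is at least $0.99\,|U'|$. ∎

**Theorem 6.** *For every $b\ge600$ there is a fixed mapping for which approximating $\mathrm{opt}(A)$ within a factor $b/200$ is NP-hard in PCWA. It consists of two LAV dependencies into one binary relation, with at most $b$ atoms per head.*

*Proof.* Let $H=\lfloor(b-19)/9\rfloor$ and $\Delta=9H$. Apply Proposition 2, with $r=9$, to the systems of Proposition 3. Heads have at most $19+9H\le b$ atoms.

In the satisfiable case, $\mathrm{opt}(A)\le K(1+20|U'|)\le21K|U'|$. In the other case, $\mathrm{opt}(A)\ge0.99\,KH|U'|$. The ratio of these bounds is
$$\frac{0.99\,H}{21}\ge\frac{0.99\,(b-27)}{189}>\frac b{200}. \qquad ∎$$

## 6 Minimality in OCWA\*

When all nulls are closed, minimization is trivial. When all are open, every fixed mapping admits a constant-factor approximation. We now show that no constant factor is possible in general when both kinds occur, unless P = NP.

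### 6.1 The Construction

Satisfiability is NP-complete for CNF formulas in which each variable occurs at most three times [17]. After repeatedly eliminating pure literals, every literal over the remaining variables occurs once or twice. Let $C_1,\dots,C_m$ be the remaining clauses, where we may assume $m\ge1$. Using new variables $s_1,\dots,s_m$, form the equisatisfiable formula $F$ with clauses
$$j_0=(s_1),\qquad \neg s_i\vee s_{i+1}\quad(i<m),\qquad \neg s_i\vee C_i\quad(i\le m).$$
Each literal $l$ of $F$ still occurs once or twice. Let $j(l,1)$ and $j(l,2)$ be its clauses, which are equal if it occurs once.

Fix $h\ge2$. Let $t$ be the total number of variables and clauses of $F$. We may assume that $t$ exceeds any given constant. The constants of our instance are the variables and clauses of $F$, a set $\Theta$ of $t$ tags, and $0$, $1$, $o$. The instance $A$ has four parts.

1. *Null-free atoms.* These are $E(0,o)$ and $E(1,o)$, together with $R(v,1,0)$ and $R(v,0,1)$ for each variable $v$, $P(o,j)$ for each clause $j$, and $D(o,\theta)$ for each tag $\theta$.
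2. *Generic atoms.* There is one atom for each of $R$, $E$ and $D$, filled with distinct open nulls that occur nowhere else.
3. *Variable blocks.* For each variable $v$ there is an atom $R(v,X_v,X_{\neg v})$ with two closed nulls. For $l\in\{v,\neg v\}$ and $i\in\{1,2\}$ there is an open null $y_{l,i}$ with atoms
$$P(y_{l,i},\,j(l,i)),\qquad E(1,y_{l,i}),\qquad E(X_l,y_{l,i}).$$
4. *Tag blocks.* For each $T\subseteq\Theta$ of size $h$ there is an open null $y_T$ with atoms
$$P(y_T,j_0),\qquad E(1,y_T),\qquad D(y_T,\theta)\quad(\theta\in T).$$

Let $A^-$ be $A$ without the tag blocks. Then $|A^-|=O(t)$ and $|A|=|A^-|+(h+2)\binom th$.

The blocks have finitely many shapes, which depend only on $h$. Each shape is produced by one LAV dependency whose body lists the constants of the block. So $A$ and $A^-$ are canonical solutions for one fixed mapping, and their source instances are computable from $F$ in polynomial time.

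### 6.2 The Gap

**Lemma 6.** *If $F$ is satisfiable, then $A\equiv A^-$.*

*Proof.* Every valuation of $A^-$ extends to $A$, with the same image, by sending all $y_T$ to $o$. So $[\![A^-]\!]\subseteq[\![A]\!]$.

Let $I\in[\![A]\!]$. Then $I$ contains all null-free atoms of $A$. Moreover, if $P(e,j)\in I$, then $j$ is a clause and $E(1,e)\in I$.

Fix a satisfying assignment. Let $\nu$ send each $X_l$ to the truth value of $l$, each $y_{l,i}$ to $o$, and the generic atoms to null-free atoms of $A$. Then $\nu(A^-)\subseteq I$. We obtain every atom of $I$, while staying inside $I$, by changing $\nu$ on open nulls only:

- For an atom of $R$, $E$ or $D$, redirect the corresponding generic atom to it.
- For an atom $P(e,j)$, choose a true literal $l$ and an index $i$ with $j(l,i)=j$, and send $y_{l,i}$ to $e$.

Hence $I\in[\![A^-]\!]$. ∎

Let $W$ be a freeze of $A$.

**Lemma 7.** *Suppose $W$ is a union of images of $A$ under valuations that agree on the closed nulls and send $X_{s_1}$ to $1$. Then $F$ is satisfiable.*

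*Proof.* Let $\alpha$ be the common assignment to the closed nulls. For each variable $v$, exactly three $R$-atoms of $W$ have first entry $v$. So $\alpha$ either fixes $(X_v,X_{\neg v})$, or sends this pair to $(1,0)$ or $(0,1)$. In the latter case we call $v$ *set*. This defines a partial truth assignment in which $s_1$ is true.

We claim that every clause $j$ containing a set variable has a true literal. Let $j=j(l,i)$, where the variable of $l$ is set, and consider $P(y_{l,i},j)\in W$. This atom is not null-free in $A$. It is not the image of an atom in a tag block either, since $y_{l,i}$ occurs in no $D$-atom. So it is the image of some $P(y_{l',i'},j)$, where $l'$ is a literal of $j$. It follows that $E(\alpha(X_{l'}),y_{l,i})\in W$.

Thus $\alpha(X_{l'})$ is either $1$ or the frozen null $X_l$. The latter is not in the range of $\alpha$, because the variable of $l$ is set. Hence $l'$ is true, which proves the claim.

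By the claim and the clauses $\neg s_i\vee s_{i+1}$, all $s_i$ are true. By the claim again, every $C_i$ has a true literal. ∎

**Lemma 8.** *If $F$ is unsatisfiable, then $\mathrm{opt}(A)\ge\binom th$.*

*Proof.* Suppose $B\equiv A$ and $|B|<\binom th$. Since $W\in[\![B]\!]$, it is a union of images of $B$ under valuations that agree on the closed nulls of $B$. By counting, there are an atom $k\in B$, two such valuations $\nu_1,\nu_2$, and tag sets $T_1\ne T_2$ with
$$\nu_1(k)=P(y_{T_1},j_0),\qquad \nu_2(k)=P(y_{T_2},j_0).$$

We take the product of these valuations. Regard each pair $(c,c')$ of distinct elements of $W$ as a fresh constant, and identify $(c,c)$ with $c$. The valuation $\nu=(\nu_1,\nu_2)$ agrees with the others on the closed nulls. Hence
$$W'=W\cup\nu(B)\in[\![B]\!]=[\![A]\!].$$
Both coordinate projections map $W'$ onto $W$ and fix $W$.

Write $W'$ as a union of images of $A$ with a common assignment $\alpha$ to the closed nulls. It contains the atom $\nu(k)=P(e,j_0)$, where $e=(y_{T_1},y_{T_2})$. This is not a null-free atom of $A$. If $D(e,\theta)\in W'$ for a tag $\theta$, then projecting gives $\theta\in T_1\cap T_2$. Since $|T_1\cap T_2|<h$, the atom does not come from a tag block. So it comes from a variable block.

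The only literal of $j_0$ is $s_1$, and therefore $E(\alpha(X_{s_1}),e)\in W'$. The only $E$-atom of $W$ ending in $y_{T_1}$ is $E(1,y_{T_1})$. So the first projection of $\alpha(X_{s_1})$ is $1$.

Composing our valuations of $A$ with the first projection gives the situation of Lemma 7. Thus $F$ is satisfiable, a contradiction. ∎

**Theorem 7.** *For every $h\ge2$ there are a fixed LAV mapping, with target arity at most three, and a constant $c$ for which the following is NP-hard in OCWA\*. Given a source instance whose canonical solution $A$ has $n$ atoms, distinguish*
$$\mathrm{opt}(A)\le c\,n^{1/h}\qquad\text{from}\qquad\mathrm{opt}(A)\ge n/c .$$
*In particular, for every $\varepsilon>0$ there is a fixed mapping for which approximation within $n^{1-\varepsilon}$ is NP-hard.*

*Proof.* We have $|A^-|=O(t)$, while both $n$ and $\binom th$ are $\Theta(t^h)$. The gap follows from Lemmas 6 and 8. For the last statement, take $h>1/\varepsilon$. ∎

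Returning $A$ unchanged is an $n$-approximation, so the exponent cannot be improved.

**Corollary 1.** *There is a fixed LAV mapping for which OCWA\*-equivalence of two canonical solutions is NP-complete.*

*Proof.* Membership in NP is shown in [5]. For $h=2$ and large $t$ we have $|A^-|<\binom t2$. By Lemmas 6 and 8, $A\equiv A^-$ then holds exactly when $F$ is satisfiable. ∎

Unless P = NP, both kinds of nulls are needed here. With only open nulls, equivalence of canonical solutions is decidable in polynomial time by Proposition 1 and Lemma 1. With only closed nulls it is isomorphism, which can be tested block by block.

## 7 Discussion and Conclusion

We have determined how far the computation of cores in data exchange extends to mixed worlds. The table summarizes the results for fixed mappings with at most $b$ atoms per head and canonical solutions of size $n$.

| Semantics | Polynomial time, for every mapping | NP-hard, for some mapping |
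|---|---|---|
| OWA | exact [3] | |
| OCWA$^{\mathrm{LS}}$ | exact | |
| PCWA, at most one null per atom | exact | |
| PCWA | factor $b$ | factor $b/200$, for $b\ge600$ |
| OCWA\* | factor $n$ | factor $n^{1-\varepsilon}$, with $b$ depending on $\varepsilon$ |

The closest earlier work is [5]. We have used its maximal atoms and its observation that parts of a multicore can be glued. Its negative results concern the uniqueness of minimal instances. Ours show that, unless P = NP, one cannot in general efficiently find any equivalent instance that is even approximately smallest.

The cost of a sharing system is a variant of the minimization form of Label Cover, known as MinRep [11]. The agreement argument of Lemma 4 follows [4, 14], and degree reduction by expanders goes back to [15]. The new ingredients in the lower bounds are the encodings in Proposition 2 and Section 6, which bound the size of every equivalent instance.

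Covers also characterize equivalence of conjunctive queries under lineage annotations [8, 12]. In Proposition 2 the graph induced on the nulls is a forest. Reading nulls as variables, Theorem 6 therefore rules out, unless P = NP, any constant-factor approximation for minimizing conjunctive queries with constants up to cover-equivalence. This holds even for queries over one binary relation whose variables form a forest.

Three questions remain open. Our lower bounds concern particular mappings, and we do not classify the mappings that admit exact minimization. We have not optimized the constant between Theorems 3 and 6. Finally, we do not know whether Theorems 2 and 3 extend to mappings with target constraints.
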